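# Fitting Flats With Outliers, With and Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-flat that best fits $m$ out of $n$ points in $\mathbb R^d$, for constants $1\le k<d$. Da Fonseca showed that it can be approximated much faster when its inliers are *outer-dense*. We ask how much of this speedup follows from optimality alone, and find that the answer depends on noise. Let $N=n/m$. If the inliers lie exactly on a flat, a Monte Carlo algorithm finds such a flat in $O^*(n^{k-1}+nN^{k-1}+N^{k+1})$ time for any set of distinct points, and in $O^*(n^k+m^{2/3}N^{k+1})$ time for any multiset, where $O^*$ hides an arbitrarily small power of $n$. If they only lie near a flat, the randomized Strong Exponential Time Hypothesis implies that even a polynomial-factor approximation needs $n^{k+1-o(1)}/m$ time, for $m=\Theta(n^\mu)$ and any fixed $0<\mu<1$. This is tight for hyperplanes. We also bound the number of $k$-flats that contain the most points, and speed up the approximation algorithm for outer-dense inliers.

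## 1 Introduction

A flat fitted to measured data has to tolerate two kinds of error. Some points are outliers, unrelated to the flat, and the remaining points are displaced by noise. This paper compares the difficulty of handling outliers alone with that of handling both.

Given $n$ points $P$ in $\mathbb R^d$ and an integer $m$, the *cost* of a $k$-flat is the least radius within which it has $m$ points of $P$. The points within this radius of an optimal flat are its *inliers*. An instance is *noiseless* if the optimal cost is zero. Throughout, $1\le k<d$ are constants and $N=n/m$. The notation $O^*$ hides a factor $n^\eta$ for an arbitrarily small constant $\eta>0$, and a subscript $\varepsilon$ hides a polynomial in $1/\varepsilon$.

Da Fonseca [9] gave a $(1+\varepsilon)$-approximation in $O_\varepsilon(n^{k+2}/m)$ time. He reduced this to $O_\varepsilon(nN^{k+1})$ for *outer-dense* inliers, which have a constant fraction of their points in the outer quarter of their extent in every direction. The hypothesis excludes inliers consisting of one large cluster and a few remote points. However, optimality already limits such clusters, since a flat through two of them would do better than a flat through one. Is the hypothesis needed at all?

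**Our results.** Without noise, the hypothesis can be dropped at the price of an additive $n^{k-1}$ for distinct points, or $n^k$ for multisets. With noise it cannot be dropped, assuming the randomized Strong Exponential Time Hypothesis (SETH).

| Input | Time | Theorem |
|---|---|---|
| Noiseless, distinct points | $O^*(n^{k-1}+nN^{k-1}+N^{k+1})$ | 2.5 |
| Noiseless, multiset | $O^*(n^{k}+m^{2/3}N^{k+1})$ | 2.5 |
| Noisy, outer-dense, factor $1+\varepsilon$ | $O^*_\varepsilon(nN^{k-1}+m^{2/3}N^{k+1})$ | 4.3 |
| Noisy, distinct points, any factor $n^{O(1)}$ | at least $n^{k+1-o(1)}/m$ under SETH | 3.3 |

The algorithms are Monte Carlo. The lower bound holds for $m=\lfloor n^\mu/2\rfloor$ with any fixed $0<\mu<1$, and in this range it exceeds all three upper bounds by a polynomial factor. For $k\ge2$ it also holds with $\mu=1$. For example, a plane through $\sqrt n$ of $n$ distinct points in $\mathbb R^3$ can be found in $O^*(n^{3/2})$ time. Under SETH, approximating the plane nearest to $\Theta(\sqrt n)$ of them takes $n^{5/2-o(1)}$ time.

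We also prove that if $m<n$ is the largest number of points on a $k$-flat, then $O((n-m)^k+N^{k+1})$ flats attain it. This is tight for multisets whenever $k+1$ divides $m$.

**Related work.** For $k=d-1$, Erickson, Har-Peled, and Mount [7] approximate the optimum in $O^*_\varepsilon(n^{k+1}/m)$ time. Their reductions from the affine degeneracy conjecture give the lower bound $\Omega((n-m)^k+N^{k+1})$, extended to all $d>k$ in [9]. Theorem 3.3 shows that, under SETH, the upper bound has the correct exponent. We use SETH [12] because the 3SUM hypothesis, which supported the planar degeneracy conjecture, has been refuted [4].

The noiseless problem is known as *exact fitting*. For lines and distinct planar points, Chen, Huang, Kanj, and Xia [5] solve it in $O^*(n+N^2)$ time. Thus the case $k=1$ of our first bound is not new, and we follow their plan of sampling and then verifying.

For hyperplanes, Guibas, Overmars, and Robert [11] state the bound $O(nN^k\log N)$. Our bound for distinct points is polynomially smaller when $m=n^\mu$ with $0<\mu<\min(1,2/k)$. For larger $m$ theirs can be smaller, but it cannot be expected to cover unrestricted inputs. For $d=4$ and $m=n/2$ it is linear, whereas placing $m-3$ points on a line and projecting from that line encodes collinearity testing for the remaining points.

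Our analysis uses the incidence bounds of Szemerédi and Trotter [16], Elekes and Tóth [6], and Lund [13]. Passing to a minimal rich subflat and counting its independent tuples are familiar steps in that literature, and both appear in [13]. What we add is the use of optimality to show that these subflats exclude one another. For noisy data, Aiger, Kaplan, and Sharir [3] verify many candidates together in an absolute error model. Mulzer et al. [15] use multilevel partition trees for approximate proximity queries with flats.

Section 2 treats noiseless inliers, Section 3 proves the lower bound, and Section 4 treats outer-dense inliers. Section 5 lists open problems.

## 2 Noiseless Inliers

The algorithm has three parts.

1. Find the minimal flats that contain a large share of the possible number of inliers. We call them cores.
2. Search exhaustively around each core of dimension less than $k$. Optimality guarantees that there are few such cores.
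3. Count the points on all candidates for $k$-dimensional cores together.

We begin with some definitions. The *rank* of a flat is its dimension plus one, and the empty flat has rank $0$. The *weight* $w(F)$ is the number of points of $P$ on $F$, with multiplicity. In this section $m$ is the largest weight of a $k$-flat, and the $k$-flats of weight $m$ are *fullest*. Our time bounds decrease with $m$, so they also hold when fewer inliers are requested.

We assume that $P$ does not lie in a $k$-flat, which can be tested in linear time. Then $k+1\le m<n$. Every fullest flat is spanned by its points, since otherwise some $k$-flat would contain these points and one more.

Fix a real number $b$ with $m\le b\le n$. A flat $F$ of rank $s\le k+1$ is *heavy* if
$$w(F)>(1-2^{-s})\,b .$$
A *core* is a heavy flat with no heavy proper subflat. The empty flat is not heavy, and every heavy flat contains a core.

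**Lemma 2.1.** *Let $1\le s\le k+1$ and $t=\max(0,2s-k-1)$.*

*(a) If $F$ is a core of rank $s$ and $G$ is a proper subflat, then $w(F)-w(G)>2^{-s}b$.*

*(b) If two distinct heavy flats of rank $s$ lie in a common $k$-flat, then their intersection is heavy.*

*(c) There are at most $(2^sn/b)^t$ cores of rank $s$.*

*Proof.* Part (a) holds because $G$ is not heavy, so $w(G)\le(1-2^{1-s})b$.

For (b), the union of the two flats $F,F'$ contains at most $b$ points. Hence
$$w(F\cap F')\ge w(F)+w(F')-b>(1-2^{1-s})\,b,$$
and $F\cap F'$ has rank at most $s-1$.

For (c), note that $t\le s$. By (a), a core of rank $s$ contains at least $(2^{-s}b)^t$ ordered, affinely independent $t$-tuples of points. Two such cores cannot share a tuple, even the empty one when $t=0$. If they did, they would span a flat of rank at most $2s-t\le k+1$, and by (b) neither would be a core. There are $n^t$ tuples in all. □

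Part (a) is a noiseless substitute for outer-density. Part (c) already bounds the number of solutions.

**Theorem 2.2.** *If $m<n$ is the largest weight of a $k$-flat, then there are $O((n-m)^k+N^{k+1})$ fullest flats. Multisets attain this bound whenever $k+1$ divides $m$.*

*Proof.* Take $b=m$ and $z=n-m$. For each flat $G$, fix a list of $z+1$ points outside $G$, or of all points outside $G$ if there are fewer. A fullest flat that properly contains $G$ contains a listed point. Every fullest flat is heavy, so it is obtained from a core of some rank $s$ by $k+1-s$ choices from these lists.

Rank $s$ therefore contributes $O(N^tz^{k+1-s})$ flats. If $t=0$, this is $O(z^k)$. Otherwise, with $\theta=t/(k+1)$,
$$N^tz^{k+1-s}=(N^{k+1})^\theta\,(z^{(k+1)/2})^{1-\theta}\le N^{k+1}+z^k .$$

For tightness, use locations in general position. Take $z+k+1$ locations and give one of them multiplicity $m-k$. This yields at least $\binom{z+k}{k}$ fullest flats. Alternatively, give multiplicity $m/(k+1)$ to $\lfloor(k+1)N\rfloor$ locations, and put any leftover points at one more. This yields $\Omega(N^{k+1})$ fullest flats. □

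**Two known tools.** The first is the offline form of multilevel planar range counting; see [1, 14] and the appendix of [2].

**Lemma 2.3.** *Fix $\ell$ and $\eta>0$. Suppose each of $X$ queries is an $\ell$-tuple of points in the plane, and each of $n$ objects is an $\ell$-tuple of linear inequalities in two variables. An object matches a query if each point satisfies the corresponding inequality. The number of matches of every query can be computed in total expected time $O\big(((nX)^{2/3}+n+X)(n+X)^\eta\big)$.*

If $X$ queries are divided into $Y$ batches, each with its own $n$ objects, concavity bounds the total time by
$$O^*\big(n^{2/3}X^{2/3}Y^{1/3}+nY+X\big).\tag{1}$$

The second tool is proved in [16] for $k=1$, in [6] for $k=2$, and in [13, Theorem 4] for $k>2$.

**Lemma 2.4.** *Fix $\beta<1$. For $n$ distinct points, the number of $k$-flats $H$ with $w(H)\ge r>0$ and $w(G)\le\beta\, w(H)$ for every proper subflat $G$ is $O(n^{k+1}/r^{k+2}+n^k/r^k)$.*

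**Setup.** Apply a random linear map into $\mathbb R^{k+1}$ with entries in $\{1,\dots,n^{k+4}\}$. By the Schwartz–Zippel lemma, with high probability all affinely independent tuples of at most $k+2$ points remain independent. The spanned $k$-flats then keep their point sets, so we may assume $d=k+1$.

To *sort around* a flat $G$ means to group the points outside $G$ by the flat that they span with $G$. This takes $O(n\log n)$ time.

The algorithm does not know $m$. It works in rounds, starting with $b=n$ and maintaining $b\ge m$. Within a round, put $L=n/b$ and $\delta=2^{-k-4}$. Draw a sample $S$ of $\lceil CL\log n\rceil$ independent uniform points, where $C$ is a large constant, and let $\tilde w(F)=n|S\cap F|/|S|$.

Flats of rank at most $k+1$ cut out $O(n^{k+1})$ subsets of $P$, each of size at most $b$. By Chernoff bounds, with high probability all these flats satisfy
$$|\tilde w(F)-w(F)|\le\delta b.\tag{2}$$
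We assume (2) from now on. It implies that each such flat contains $O(\log n)$ sample points. Together with Lemma 2.1(a), it also implies that every core is spanned by its sample points.

**Finding the cores of rank at most $k$.** For each $s\le k$ and each non-heavy flat $G$ of rank $s-1$ spanned by sample points, sort $P$ around $G$. By Lemma 2.1(b), at most one resulting flat $F$ of rank $s$ is heavy. Every core of rank $s$ is found in this way.

If $F$ is not a core, then it properly contains one, which is spanned by sample points. We can therefore test $F$ by weighing its polylogarithmically many subflats spanned by sample points. Including the removal of duplicates, this step takes $O^*(nL^{k-1})$ time.

**Extending these cores.** Extend each core of rank $s\le k$ by $k-s$ points of $P$, in all ways that give a flat of rank $k$, and sort $P$ around each result. This weighs every spanned $k$-flat containing the core. By Lemma 2.1(c), rank $s$ costs $O^*(L^tn^{k+1-s})$ time, which is $O^*(n^k)$ because $L\le n$.

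For distinct points there are no cores of rank $1$, since $b\ge2$. The terms with $t=0$ are then at most $n^{k-1}$. The other terms equal $L^{2s-k-1}n^{k+1-s}$, which is monotone in $s$. This expression is $nL^{k-1}$ at $s=k$, and it is at most $n^{k-1}$ at $s=2$ when $k\ge3$. The step thus takes $O^*(n^{k-1}+nL^{k-1})$ time for distinct points.

**Cores of rank $k+1$.** Sort $S$ around every flat of rank $k$ spanned by $S$. In $O^*(L^{k+1})$ time, this lists all $k$-flats spanned by $S$, each with its sample points. Remove duplicates, and keep a flat $H$ if
$$\tilde w(H)-\tilde w(G)\ge6\delta b$$
for every proper subflat $G$ spanned by sample points. The test takes polylogarithmic time per flat.

Since $2^{-k-1}=8\delta$, Lemma 2.1(a) and (2) show that every core of rank $k+1$ is kept. Conversely, a kept flat satisfies the displayed inequality for every proper subflat $G$, because $\tilde w(G)$ depends only on the sample points of $G$. Hence $w(H)-w(G)\ge4\delta b$, and Lemma 2.4 applies with $r=4\delta b$ and $\beta=1-4\delta$. The number $X$ of kept flats is therefore $O(L^{k+1}/b+L^k)$ for distinct points. For multisets we use $X=O^*(L^{k+1})$.

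To weigh the kept flats, assign each to one of its subflats $G$ of rank $k-1$ spanned by sample points. This gives $Y=O^*(L^{k-1})$ batches. The affine functions on $\mathbb R^{k+1}$ that vanish on $G$ have a basis $\lambda_1,\lambda_2,\lambda_3$. After splitting the batch in three and permuting the basis, each of its flats is the zero set of some $u\lambda_1+v\lambda_2+\lambda_3$. A point $p$ lies on that flat exactly when $(u,v)$ satisfies two linear inequalities determined by $p$. Thus (1) applies.

Up to $O^*$ factors, the first term of (1) is $b^{2/3}L^{k+1}$ for $X=L^{k+1}$, and $L^{k+1}$ for $X=L^{k+1}/b$. For $X=L^k$ it is
$$(nL^{k-1})^{2/3}(L^{k+1})^{1/3}\le nL^{k-1}+L^{k+1}.$$

**Ending a round.** Every heavy $k$-flat spanned by $P$ contains a core, so it has now been weighed. If a heavy $k$-flat was found, then all fullest flats are heavy, and we report the flats of largest weight. Otherwise $m\le(1-2^{-k-1})b$, and this value becomes the next $b$.

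There are $O(\log n)$ rounds, and each time bound above is nonincreasing in $b$. Since $b\ge m$, we obtain the following theorem.

**Theorem 2.5.** *Let $m<n$ be the largest number of points of $P$ on a $k$-flat. There is a Monte Carlo algorithm that, with high probability and without knowing $m$, lists all $k$-flats containing $m$ points. It takes*
$$O^*\big(n^{k-1}+nN^{k-1}+N^{k+1}\big)$$
*time if the points are distinct, and $O^*(n^k+m^{2/3}N^{k+1})$ time for any multiset.*

For $n^{3/(3k+1)}\le m\le n/2$, the second bound is $O^*(n^k)$. This matches the output size of the first construction in Theorem 2.2. The algorithm evaluates only predicates of constant degree, so the bounds hold both on the real RAM and, for $O(\log n)$-bit integer coordinates, on the word RAM.

## 3 Noisy Inliers

Noise destroys the exclusion in Lemma 2.1(b). From far away, a small horizontal $k$-dimensional patch of points looks like a single heavy point. Yet a flat through two patches at different heights must tilt, and then it misses almost all of both. We use $\Theta(N)$ such patches, each of which poses its own problem on the remaining points.

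We assume SETH in its randomized form: there is no $\zeta>0$ such that, for every $\kappa$, satisfiability of $\kappa$-CNF formulas with $\nu$ variables can be decided with bounded error in $O(2^{(1-\zeta)\nu})$ time.

Fix distinct points $u_0,\dots,u_J\in\mathbb Z^k$ with $J>k$, where $u_0=0$ and $u_1,\dots,u_k$ are the standard basis vectors. A *system* is a tuple $(A_0,\dots,A_J)$ of sets of integers. A *transversal* is an affine function $f:\mathbb R^k\to\mathbb R$ with $f(u_j)\in A_j$ for all $j$. Finding one is a higher-dimensional form of the GeomBase problems of [8, 10].

The next proof adapts the classical expression of a polynomial as a sum of functions of linear projections. It then guesses the summands, as in Williams's split-and-list method [17].

**Lemma 3.1.** *For all $\kappa$ and $\gamma>0$ there are $J$ and $u_0,\dots,u_J$ with the following property. A $\kappa$-CNF formula with $\nu$ variables can be converted, in $U\nu^{O(1)}$ time, into $\nu^{O(1)}$ systems of subsets of $[-U,U]$, where $U=O(2^{(1+\gamma)\nu/(k+1)})$. The formula is satisfiable if and only if some system has a transversal.*

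*Proof.* Choose a power of two $q$ so large that $M=2(k+1)q$ is at most $q^{1+\gamma}$. Put
$$s=\Big\lceil\frac{\nu}{(k+1)\log_2q}\Big\rceil,\qquad K=(k+1)^{\kappa q},\qquad U=M^{s+kK}.$$
After adding unused variables, an assignment is a tuple of polynomials $a_0,\dots,a_k\in\mathbb Z[x]$ of degree less than $s$, with coefficients in $\{0,\dots,q-1\}$. Let $\beta_0=a_0$ and $\beta_i=a_i-a_0$ for $i\ge1$. Define
$$g_j(x)=\sum_{i=0}^k x^{ij}\beta_i(x),\qquad j=1,\dots,K.$$

Take a prime $p=\nu^{O(1)}$ that exceeds both $q$ and the number of clauses. A clause depends on at most $\kappa$ coefficients of the $a_i$. By interpolation, the number of violated clauses is given modulo $p$ by a polynomial $V$ of degree at most $\kappa q$ in the coefficients of the $\beta_i$. We claim that one can compute, in polynomial time, polynomials $V_j$ over $\mathbb F_p$ such that
$$V=\sum_{j=1}^K V_j(g_j),\tag{3}$$
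where $V_j$ is applied to the coefficients of $g_j$.

It suffices to treat a monomial of degree $e$ with $1\le e\le\kappa q$. For $I\in\{0,\dots,k\}^e$, write $x^I=\prod_l x_l^{I_l}$ and $B_I=\prod_l\beta_{I_l}(x_l)$. Then
$$\prod_{l=1}^e g_j(x_l)=\sum_I (x^I)^jB_I.\tag{4}$$
The $x^I$ are distinct nonzero elements of the domain $\mathbb F_p[x_1,\dots,x_e]$. The first $(k+1)^e$ equations (4) therefore have a nonzero Vandermonde determinant.

It follows that the $\mathbb F_p$-linear map $(T_I)_I\mapsto\big(\sum_I(x^I)^jT_I\big)_j$ is injective on tuples of polynomials with individual degrees less than $s$. Its matrix has polynomial size, so Gaussian elimination finds a left inverse. Our monomial is a coefficient of some $B_I$, and hence a fixed linear combination of coefficients of the left sides of (4). Each of those depends on a single $g_j$. This proves (3).

Let $\mathcal G$ be the set of integer polynomials of degree less than $s+kK$ whose coefficients have absolute value less than $M/2$. It contains every $g_j$ and has at most $U$ elements. Evaluation at $M$ maps it injectively into $[-U,U]$.

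Set $J=k+K$ and $u_{k+j}=(M^j,M^{2j},\dots,M^{kj})$. For each $(v_1,\dots,v_K)\in\mathbb F_p^K$ with sum zero, form a system as follows. For $i\le k$, the set $A_i$ consists of all possible values $a_i(M)$. For $1\le j\le K$,
$$A_{k+j}=\{g(M): g\in\mathcal G,\ V_j(g)=v_j\}.$$

The affine functions with $f(u_i)\in A_i$ for all $i\le k$ correspond exactly to assignments, and they satisfy $f(u_{k+j})=g_j(M)$. Such a function is a transversal exactly when $V_j(g_j)=v_j$ for all $j$. By (3), this happens in some system exactly when no clause is violated. □

**Lemma 3.2.** *Fix $u_0,\dots,u_J$ and an integer $\sigma\ge0$. Let $n$ be sufficiently large and $(J+1)(k+1)<m\le n/2$. Consider a system of subsets of $[-n,n]$ with $|A_0|\le n/(2m)$ and $\sum_{j\ge1}|A_j|\le n/2$. In $n\log^{O(1)}n$ time we can construct $r>0$ and $n$ points of $\mathbb Z^{k+1}$ with $O(\log n)$-bit coordinates such that, with probability $1-O(n^{-2})$, the points are distinct and:*

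- *if there is a transversal, some hyperplane has cost at most $r/n^\sigma$;*
- *otherwise, every hyperplane has cost greater than $r$.*

*Proof.* There is a constant $C$ such that $|f(u_J)|\le Cn$ whenever $f$ is affine and $|f(u_i)|\le n$ for $i\le k$. Add integers from $(Cn,(C+1)n]$ to $A_J$ until
$$(m-J)|A_0|+\sum_{j\ge1}|A_j|=n.$$
This creates no transversal. Set
$$W=n^{k+4},\qquad r=W^{-k-1},\qquad \Lambda=2kn^{\sigma+1}W^{k+2}.$$

The points form $J+1$ *clouds*. Cloud $0$ has $m-J$ points of height $a$ for each $a\in A_0$. Cloud $j\ge1$ has one point of height $a$ for each $a\in A_j$. If the $i$-th point belongs to cloud $j$ and has height $y_i$, we place it at $(\Lambda u_j+\xi_i,\ y_i)$, where the $\xi_i$ are independent and uniform in $\{1,\dots,W\}^k$. We require two properties:

(i) any $k+1$ of the $\xi_i$ are affinely independent;

(ii) any $k+2$ points of one cloud are affinely independent, unless they all have the same height.

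Each requirement says that a nonzero polynomial of degree at most $k$ in the $\xi_i$ does not vanish. For (ii), the determinant is a nonzero polynomial because its column of ones and its column of heights are independent. By the Schwartz–Zippel lemma, some requirement fails with probability $O(n^{k+2}/W)=O(n^{-2})$. Property (i) and $\Lambda>W$ make the points distinct.

Suppose $f$ is a transversal. There are $m$ points that have height $f(u_j)$ in their cloud $j$. The graph of $x\mapsto f(x/\Lambda)$ is within $2knW/\Lambda=r/n^\sigma$ of all of them.

Conversely, let $H$ be a hyperplane with at least $m$ *near* points, meaning points within distance $r$. Any $k+2$ near points of one cloud span a simplex of volume $O(rW^k)=O(1/W)$. Its vertices are integral, so its volume is zero, and by (ii) they have the same height. Each cloud $j\ge1$ thus has at most $k+1$ near points. Consequently cloud $0$ has at least $k+2$, all of the same height.

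Let $(v,v_0)\in\mathbb R^k\times\mathbb R$ be a unit normal of $H$. Near points of cloud $0$ satisfy $|v\cdot(\xi_i-\xi_{i'})|\le2r$. By (i), integrality, and Cramer's rule,
$$\|v\|=O(rW^{k-1})=O(W^{-2}).$$
Hence $H$ is the graph of an affine function $h$ with gradient $O(W^{-2})$. Every near point of cloud $j$ then has height $h(\Lambda u_j)+O(1/W)$.

Heights are integers, so each cloud $j\ge1$ has at most one near point. Cloud $0$ has at most $m-J$. To reach $m$, every cloud $j$ must have a near point, whose height we call $z_j\in A_j$.

Let $f$ be the affine function with $f(u_i)=z_i$ for $i\le k$. It has integer coefficients. The affine function $f(u)-h(\Lambda u)$ is $O(1/W)$ at $u_0,\dots,u_k$, and hence at each of the fixed points $u_j$. The integers $f(u_j)$ and $z_j$ are therefore equal, and $f$ is a transversal. □

**The reduction.** Suppose that an $n^\sigma$-approximation of the optimal cost takes $O(n^{k+1-\eta}/m)$ time for $m=\lfloor n^\mu/2\rfloor$, where $0<\mu\le1$ and $\mu<k$. We may assume that $\sigma$ is an integer and $\eta\le k-\mu$. Choose $\gamma>0$ with $(1+\gamma)(k+1-\eta)<k+1$, and note that $\gamma$ does not depend on $\kappa$.

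Apply Lemma 3.1 and set $n=2J(2U+1)$. In each system, split $A_0$ into $O(m)$ parts of size at most $n/(2m)$, and apply Lemma 3.2 to each part. With probability $1-o(1)$, all $m\nu^{O(1)}$ constructions succeed. The approximation algorithm, repeated $O(\log n)$ times per instance, then decides satisfiability. The total time is
$$\nu^{O(1)}\,m\,\big(n+n^{k+1-\eta}/m\big)=O(2^{(1-\zeta)\nu})$$
for some $\zeta>0$ independent of $\kappa$, contradicting SETH.

If $d>k+1$, embed the points in a coordinate subspace $\mathbb R^{k+1}$. The optimal cost does not change, since projecting a flat onto this subspace increases neither its dimension nor its distance to any input point. We have proved the following theorem.

**Theorem 3.3.** *Assume randomized SETH. Fix $1\le k<d$, $\sigma\ge0$, $\eta>0$, and $0<\mu\le1$ with $\mu<k$. For $m=\lfloor n^\mu/2\rfloor$, no Monte Carlo word RAM algorithm approximates the optimal cost within a factor $n^\sigma$ in $O(n^{k+1-\eta}/m)$ time. This holds even for distinct points with $O(\log n)$-bit integer coordinates.*

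## 4 Outer-dense Inliers

In the hard instances, all but a constant number of the $m$ fitted points lie in one cloud. We now show that the batching of Section 2 survives noise once outer-density excludes this behavior.

A set $P'$ is *$\alpha$-outer-dense* if, for every affine function $\varphi$, at least $\alpha|P'|$ of its points have values in the top quarter of the interval $[\min_{P'}\varphi,\max_{P'}\varphi]$. The condition in [9] implies this one. Let $F^*$ be an optimal flat, $c$ its cost, and $\pi$ the orthogonal projection onto it. We assume that its inliers $P'$ are $\alpha$-outer-dense for a constant $\alpha>0$. The first lemma recasts the sampling argument of [9] without recursion.

**Lemma 4.1.** *With probability at least $9/10$, a random sample of $O(N)$ points contains inliers $p_0,\dots,p_k$ with the following property. If $\|q_i-\pi(p_i)\|\le\delta$ for all $i$, then every $k$-flat through $q_0,\dots,q_k$ has cost at most $c+2\cdot3^k\delta$.*

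*Proof.* Split the sample into $k+1$ parts, and take $p_i$ from part $i$. Let $p_0$ be any inlier. For $i\ge1$, let $G_i$ be the flat spanned by $\pi(p_0),\dots,\pi(p_{i-1})$, and let $h_i$ be the largest distance from a point of $\pi(P')$ to $G_i$. We want $\pi(p_i)$ to be at distance at least $h_i/2$ from $G_i$.

At least $\alpha m$ inliers qualify. This is clear if $h_i=0$. Otherwise, let $e$ be the unit vector perpendicular to $G_i$ that points toward a farthest point. On $P'$, the function $e\cdot(\pi(p)-\pi(p_0))$ has maximum $h_i$ and minimum at least $-h_i$. Its top quarter thus lies in $[h_i/2,h_i]$. Parts of size $O(N/\alpha)$ therefore suffice.

For an inlier $p$, write $\pi(p)$ as an affine combination $\sum_{i=0}^k\lambda_i\pi(p_i)$, with $\lambda_i=0$ whenever $h_i=0$. If $h_i>0$, take components along the perpendicular from $G_i$ to $\pi(p_i)$. This gives
$$|\lambda_i|\,h_i/2\le h_i\Big(1+\sum_{l>i}|\lambda_l|\Big).$$
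By downward induction $1+\sum_{i\ge1}|\lambda_i|\le3^k$, and so $\sum_{i\ge0}|\lambda_i|\le2\cdot3^k$. The point $\sum_i\lambda_iq_i$ is then within $c+2\cdot3^k\delta$ of $p$. □

**Lemma 4.2.** *Let $T$ be a set of $t$ points that affinely spans $\mathbb R^d$, and let $0<\varepsilon\le1$. Among the $k$-flats spanned by $T$, one of cost at most $1+2\varepsilon$ times the least can be found in expected time $O^*_\varepsilon(nt^{k-1}+n^{2/3}t^{k+1/3}+t^{k+1})$, provided $t$ is polynomial in $n/\varepsilon$.*

*Proof.* Call these flats *candidates*. For each one, choose the $k$ coordinates that maximize the absolute value of the corresponding minor of a basis of its direction space. By Cramer's rule, the candidate is a graph $y=f(x)$ over these coordinates, with all slopes in $[-1,1]$.

A point $(x,y)$ has *residual* $\rho=y-f(x)\in\mathbb R^{d-k}$. Its distance to the candidate is a norm $\|\rho\|_f$ of the residual, and $\|\rho\|/C\le\|\rho\|_f\le\|\rho\|$ for a constant $C$.

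Batch the candidates by their choice of coordinates and by $k-1$ of their spanning points. There are $O(t^{k-1})$ batches. In one batch, all candidates have the form
$$f=f_0+u\lambda_1+v\lambda_2,\qquad u,v\in\mathbb R^{d-k}.$$
Here $f_0$ is a fixed candidate of the batch, and $\lambda_1,\lambda_2$ form a basis of the affine functions on $\mathbb R^k$ that vanish at the projections of the $k-1$ common points.

Given $r>0$, tile the residual space by half-open cubes of diameter $\varepsilon r$. For each candidate, count the points whose residual lies in a cube whose center has $\|\cdot\|_f\le(1+\varepsilon/2)r$. The count includes every point within distance $r$, and none beyond $(1+\varepsilon)r$.

Only $O(\varepsilon^{k-d})$ cubes are used over all candidates. For a fixed cube and data point, membership consists of $2(d-k)$ linear inequalities, each in one pair $(u_i,v_i)$. By (1), all counts can be computed within the stated time.

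Now choose a random remaining candidate and compute its cost $r_0$ in $O(n)$ time. If $r_0=0$, return it. Otherwise compute the counts for $r=r_0/(1+2\varepsilon)$, and discard the candidates whose count is less than $m$. Repeat until none remain, and return the last candidate chosen.

Every survivor has cost less than $r_0$. Hence each iteration at least halves the number of candidates in expectation, and the chosen costs decrease. A discarded candidate has cost greater than $r_0/(1+2\varepsilon)$, which proves the approximation bound. □

**The algorithm.** We apply Lemma 4.2 twice. Both times we add $d+1$ affinely independent points to $T$, so that any $k+1$ points of $T$ lie on a candidate.

First let $T$ be the sample, and use error parameter $1/2$. By Lemma 4.1 with $q_i=p_i$ and $\delta=c$, we obtain a flat of cost $r$ with $c\le r=O(c)$. If $r=0$, we are done.

Otherwise, replace each sample point by $O(\varepsilon^{-d})$ grid points that come within $\varepsilon r$ of every point of the ball of radius $r$ around it. Lemma 4.1 now applies with $\delta=\varepsilon r$, so the second call returns a flat of cost $(1+O(\varepsilon))c$. We have $t=O_\varepsilon(N)$ and $n^{2/3}N^{k+1/3}=m^{2/3}N^{k+1}$. Rescaling $\varepsilon$ gives the following theorem.

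**Theorem 4.3.** *If the inliers of an optimal $k$-flat are $\alpha$-outer-dense for a known constant $\alpha>0$, then a Monte Carlo real RAM algorithm finds, with probability at least $9/10$, a $(1+\varepsilon)$-approximation in expected time*
$$O^*_\varepsilon\big(nN^{k-1}+m^{2/3}N^{k+1}\big).$$

Up to the factor hidden by $O^*$, this improves the bound of [9] by a factor of $\min(N^2,\ m^{1/3}N)$.

## 5 Conclusions and Open Problems

Without noise, large low-dimensional clusters exclude one another, and optimality supplies much of what outer-density was assumed for. With noise, $\Theta(n/m)$ such clusters can coexist. Under SETH, for the values of $m$ in Theorem 3.3, having $m$ inliers then saves essentially no more than a factor $m$ over $n^{k+1}$.

We have not shown that the bounds of Theorem 2.5 are optimal for finding a single flat. The reduction of Section 3 needs noise to rule out steep hyperplanes, so it does not apply there.

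We also do not know whether the factor $m^{2/3}$ in Theorems 2.5 and 4.3 is necessary. The simplest open case is planar. Given $N$ red points and $N^2$ blue points, can the blue points on every line through two red points be counted in time polynomially below $N^{8/3}$?

## References

[1] P. K. Agarwal. Simplex range searching and its variants: a review. In *A Journey Through Discrete Mathematics*, pp. 1–30. Springer, 2017.

[2] P. K. Agarwal, B. Aronov, E. Ezra, M. J. Katz, and M. Sharir. Intersection queries for flat semi-algebraic objects in three dimensions and related problems. arXiv:2203.10241.

[3] D. Aiger, H. Kaplan, and M. Sharir. Output sensitive algorithms for approximate incidences and their applications. arXiv:2005.08193.

[4] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

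[5] J. Chen, Q. Huang, I. Kanj, and G. Xia. Near-optimal algorithms for point-line covering problems. *Proc. 39th STACS*, 2022.

[6] G. Elekes and C. D. Tóth. Incidences of not-too-degenerate hyperplanes. *Proc. 21st SoCG*, pp. 16–21, 2005.

[7] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Discrete Comput. Geom.* 36(4):593–607, 2006.

[8] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

[9] G. D. da Fonseca. Fitting flats to points with outliers. *Internat. J. Comput. Geom. Appl.* 21(5):559–569, 2011.

[10] A. Gajentaan and M. H. Overmars. On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.* 5(3):165–185, 1995.

[11] L. J. Guibas, M. H. Overmars, and J.-M. Robert. The exact fitting problem in higher dimensions. *Comput. Geom.* 6:215–230, 1996.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62(2):367–375, 2001.

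[13] B. Lund. Two theorems on point-flat incidences. arXiv:1708.00039, 2017.

[14] J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.* 10:157–182, 1993.

[15] W. Mulzer, H. L. Nguyen, P. Seiferth, and Y. Stein. Approximate $k$-flat nearest neighbor search. arXiv:1411.1519.

[16] E. Szemerédi and W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica* 3:381–392, 1983.

[17] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348:357–365, 2005.
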